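# Diffusive Couplings beyond Swaps in Open Quantum Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which Lindblad generators couple quantum nodes diffusively, in the sense that the reduced states obey a closed system that is at rest whenever they agree. Quantum blended dynamics theory uses random swaps for this purpose. We first classify all diffusive couplings that are sums of two-node generators. In local dimension at least three, only swap couplings exist. For qubits, each edge carries a weight and an arbitrary two-qubit state with maximally mixed marginals. We then allow interactions within prescribed groups of nodes, and show that the attainable net flows are exactly the sums of circulations within the groups. Permutations within the groups reproduce all attainable weights if the groups are smaller than the local dimension or, for qubits, if they overlap in at most two nodes. This can fail when the overlap is three. Finally, we solve the strong-coupling limit of the non-swap pairwise qubit couplings, for connected graphs, proportional edge covariances and single-qubit node dynamics. Starting from identical uncorrelated states, all qubits share one random pure state. It is drawn from a harmonic measure on the Bloch sphere, and then follows a Markov process whose mean is the blended reduced state.

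## 1 Introduction

Diffusive coupling is the basic mechanism by which the nodes of a network come to agree. When it is strong, a heterogeneous classical network follows the average of its node dynamics, called the blended dynamics (Kim et al. 2016, Lee & Shim 2020). A classical node implements the coupling by reading the states of its neighbors. A quantum node cannot do so without disturbing them.

Quantum consensus theory avoids this difficulty by exchanging the states of neighbors at random. Swap couplings were introduced in discrete time by Mazzarella et al. (2015), and in continuous time by Ticozzi et al. (2014) and Shi et al. (2016). Longer permutations give directed couplings (Shi et al. 2017). Wen et al. (2026) recently built a quantum blended dynamics theory on the swap coupling. Their theory has a classical level, which uses only the fact that the reduced states obey the Laplacian equation, and a coherent level, which uses the swaps themselves.

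Other interactions have been studied one family at a time. The dissipative condensation scheme of Diehl et al. (2008) and the consensus algorithm of Ticozzi (2016) drive a network into its symmetric subspace. For the spin-1/2 version of the former, Caspar et al. (2016) found that the local spins obey the diffusion equation and that the two-point equations close. Dörstel et al. (2026) developed an exact first-passage theory for a related feedback protocol. Novotný et al. (2026) determined the two-qubit unitaries whose random application yields consensus on the excitation number.

In this paper we ask the converse question: *what are all the quantum couplings that act diffusively on the reduced states, and how much of the emergent behavior is due to the choice of swaps?* To our knowledge this has not been considered. We obtain the following answers.

- **Pairwise couplings** (Theorem 1). For nodes of dimension $d\ge3$, the swap coupling is forced. For qubits there is a nine-dimensional family on each edge, which contains the swap and the model of Caspar et al. (2016) as two points.
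- **Directed couplings** (Theorems 2 and 3). For every pattern of interacting groups, we characterize the attainable net flows. In particular, the weights are always balanced, and short-range couplings cannot produce a drift around a ring. We give two conditions under which permutations attain all possible weights, and a nine-qubit network in which they do not.
- **Coherent behavior** (Theorems 4 and 5). For non-swap pairwise qubit couplings with proportional edge covariances on a connected graph, the consensus limit solves a Dirichlet problem in the Bloch ball. With single-qubit node dynamics, the blended coherent dynamics is governed by a Markov process on pure states that depends only on the covariance and the averaged node generator.

Section 2 collects background, and Section 3 defines diffusive couplings. Section 4 classifies them, and Section 5 studies their coherent behavior. Section 6 concludes. The proofs are in the Appendices.

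## 2 Preliminaries

### 2.1 Open Quantum Networks

The nodes are indexed by $\mathbb V=\{1,\dots,n\}$, $n\ge2$, and each has Hilbert space $\mathbb C^d$, $d\ge2$. With $\hbar=1$, a Lindblad generator has the form

$$\mathcal C\rho=-\imath[H,\rho]+\sum_l\mathcal D(L_l)\rho,\qquad \mathcal D(L)\rho=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\}.$$

It *acts on* $S\subseteq\mathbb V$ if $H$ and all $L_l$ can be chosen with support in $S$. If $\Phi$ is a channel on $S$, then $\Phi-\mathrm{id}$ is such a generator.

An *interaction pattern* is a family $\mathbb S$ of subsets of $\mathbb V$. A generator is *$\mathbb S$-local* if it equals $\sum_{S\in\mathbb S}\mathcal C_S$, where $\mathcal C_S$ is a Lindblad generator acting on $S$. It is *pairwise* if this holds for the family of all pairs.

### 2.2 Weights, Cycles and Circulations

Weights $a=[a_{jk}]$ are nonnegative and have zero diagonal. Their Laplacian $Q$ has $Q_{jk}=-a_{jk}$ for $j\ne k$ and zero row sums. A real matrix is *balanced* if each row sum equals the corresponding column sum. It is *supported in* $S$ if it vanishes outside $S\times S$. The balanced weights are exactly the nonnegative combinations of directed cycles, including cycles of length two.

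The *net flow* of $a$ is $a-a^\top$. A *circulation* is a real antisymmetric matrix with zero row sums.

### 2.3 Harmonic Measure on the Bloch Sphere

Write $\varrho_r=(I+r\cdot\sigma)/2$ for the qubit state with Bloch vector $r$. Let $\Sigma$ be a real positive semidefinite $3\times3$ matrix of trace one, and let $\Delta_\Sigma=\sum_{\alpha,\beta}\Sigma_{\alpha\beta}\partial_\alpha\partial_\beta$.

For $|r|\le1$, start a Brownian motion with covariance $\Sigma$ at $r$ and stop it on the unit sphere. The law $\omega_r$ of the stopping point is the *harmonic measure*. If $f$ is a polynomial of degree at most $m$, then

$$\mathcal Ef(r):=\int f\,d\omega_r\quad\text{is a polynomial of degree at most }m,\qquad \Delta_\Sigma\mathcal Ef=0. \tag{1}$$

This is classical for invertible $\Sigma$; see Khavinson & Shapiro (1992). Appendix E recalls the argument, which also covers singular $\Sigma$.

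### 2.4 Notations

The operator $A^{(j)}$ acts as $A$ on node $j$, and $\rho_j$ is the partial trace of $\rho$ onto node $j$. We write $\mathcal C^*$ for the Heisenberg adjoint and $\|\cdot\|_1$ for the trace norm.

Permutations act by $U_\pi(v_1\otimes\dots\otimes v_n)=v_{\pi(1)}\otimes\dots\otimes v_{\pi(n)}$, so that $U_\pi^\dagger A^{(j)}U_\pi=A^{(\pi(j))}$. The swap of $j$ and $k$ is $U_{jk}$, and $P_{jk}=(I-U_{jk})/2$. For qubits, $P_{jk}=(I-\sigma^{(j)}\cdot\sigma^{(k)})/4$ is the singlet projector. The projector onto the symmetric subspace of the nodes in $S$ is $\Pi_S$, and $\Pi=\Pi_{\mathbb V}$.

The *symbol* of an $n$-qubit operator $X$ is $f_X(r)=\operatorname{tr}(X\varrho_r^{\otimes n})$. Symmetrized Pauli strings have monomials as symbols. Hence each polynomial $f$ of degree at most $n$ is the symbol of exactly one permutation-invariant operator, denoted $O[f]$.

## 3 Diffusive Couplings of Quantum Networks

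We consider the master equation

$$\frac{d\rho}{dt}=\mathcal L\rho+K_c\,\mathcal C\rho, \tag{2}$$

where $\mathcal L$ describes the uncoupled network and $K_c>0$ is the gain. Wen et al. (2026) take the *swap coupling* $\mathcal C=\sum_{j<k}a_{jk}\mathcal D(U_{jk})$. We retain only two of its properties.

**Definition 1 (Diffusive Coupling).** A Lindblad generator $\mathcal C$ is a *diffusive coupling* if, for every node $j$ and every density operator $\rho$,

- (D1) $(\mathcal C\rho)_j$ depends on $\rho$ only through $\rho_1,\dots,\rho_n$;
- (D2) $(\mathcal C\rho)_j=0$ whenever $\rho_1=\dots=\rho_n$.

The definition assumes no graph, no symmetry and no conservation law. The usual Laplacian equation follows from it.

**Lemma 1.** *A Lindblad generator $\mathcal C$ is a diffusive coupling if and only if there are weights $a_{jk}\ge0$ such that*

$$(\mathcal C\rho)_j=\sum_ka_{jk}(\rho_k-\rho_j)\qquad\text{for all } j \text{ and }\rho. \tag{3}$$

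Appendix A contains the proof. If $\mathcal L$ is a sum of single-node generators, then couplings with equal weights give equal reduced-state trajectories in (2), at every gain. The classical level of blended dynamics theory is therefore common to all diffusive couplings with given undirected weights.

## 4 Realization of Classical Diffusion

### 4.1 Pairwise Couplings

For a state $\tau$ of the qubits $j$ and $k$, define the Lindblad generator

$$\mathcal R_{jk}^\tau\rho=4\,\tau\otimes\operatorname{Tr}_{jk}(P_{jk}\rho P_{jk})-2\{P_{jk},\rho\}.$$

It replaces a singlet on the pair by $\tau$, at rate four.

**Theorem 1.** *Let $\mathcal C$ be a pairwise Lindblad generator.*

*(i) For $d\ge3$, it is diffusive if and only if it is a swap coupling.*

*(ii) For $d=2$, it is diffusive if and only if*

$$\mathcal C=\sum_{j<k}a_{jk}\,\mathcal R_{jk}^{\tau_{jk}}, \tag{4}$$

*where $a_{jk}\ge0$ and both marginals of each state $\tau_{jk}$ equal $I/2$.*

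*In both cases the coefficients $a_{jk}=a_{kj}$ are the weights in (3).*

The proof is in Appendix B. Arbitrary one-node and two-node Hamiltonians are allowed in the hypothesis, as are cancellations between different edges.

To compare (4) with the swap coupling, we use $\mathcal D(U_{jk})=4\mathcal D(P_{jk})$ to write

$$\mathcal R^\tau_{jk}\rho=\mathcal D(U_{jk})\rho+4(\tau-P_{jk})\otimes\operatorname{Tr}_{jk}(P_{jk}\rho P_{jk}). \tag{5}$$

When $\tau$ has maximally mixed marginals,

$$4(\tau-P_{jk})=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\,\sigma_\alpha\otimes\sigma_\beta,\qquad \Gamma_{\alpha\beta}=\delta_{\alpha\beta}+\operatorname{tr}(\tau\,\sigma_\alpha\otimes\sigma_\beta). \tag{6}$$

It follows that $\mathcal C(I)=4\sum_{j<k} a_{jk}(\tau_{jk}-P_{jk})$ determines $\tau_{jk}$ on every edge, once the weights are given. In particular, the swap coupling is the only unital member of the family.

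We call the symmetric part of $\Gamma$ the *edge covariance* $\Sigma_{jk}$. It is positive semidefinite, since spin correlations are at least $-1$. Its trace is $4(1-\operatorname{tr}\tau P_{jk})$, so it vanishes only for the swap.

**Example 1.** The singlet $\tau=P_{jk}$ gives the swap. The triplet $(|01\rangle+|10\rangle)/\sqrt2$ gives the model of Caspar et al. (2016), with $\Sigma_{jk}=\operatorname{diag}(2,2,0)$. The state $\tau=I/4$ gives a rotation-invariant coupling with $\Sigma_{jk}=I$. All three produce the same equation (3). □

### 4.2 Directed Couplings

By Theorem 1, directed weights require interactions among more than two nodes. The next result says exactly how much directedness a pattern permits.

**Theorem 2.** *Let $d\ge2$ and let $\mathbb S$ be any interaction pattern. A matrix is the net flow of an $\mathbb S$-local diffusive coupling if and only if it equals $\sum_{S\in\mathbb S}w^S$, where each $w^S$ is a circulation supported in $S$. In particular, with no restriction on the interactions, the attainable weights are exactly the balanced ones.*

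The proof is in Appendix C.

**Example 2.** The leader–follower law $\dot\rho_1=0$, $\dot\rho_2=\rho_1-\rho_2$ is unbalanced, so it cannot be realized, as no-cloning would suggest.

The biased ring on $\mathbb Z_n$, $n\ge4$, with $a_{j,j+1}=p$, $a_{j+1,j}=q$ and $p\ne q$, is balanced. Still, it cannot be realized if every $S\in\mathbb S$ lies in an arc of at most $n/2$ nodes. Indeed, let $x_{jk}\in(-n/2,n/2]$ represent $k-j$. On such an arc, $x_{jk}$ is a difference of coordinates, so $\sum_{j,k}w^S_{jk}x_{jk}=0$. For the net flow of the ring, this sum is $2n(p-q)$.

This obstruction is a dissipative counterpart of the index that prevents a shallow circuit from implementing a shift (Gross et al. 2012). Adding symmetric diffusion does not remove it. □

We call weights *$\mathbb S$-cyclic* if they are a nonnegative combination of directed cycles, each contained in a member of $\mathbb S$. These are the weights obtained by applying random permutations within the groups.

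**Theorem 3.** *The weights of $\mathbb S$-local diffusive couplings are exactly the $\mathbb S$-cyclic weights in each of the following cases:*

*(i) every member of $\mathbb S$ has fewer than $d$ nodes;*

*(ii) $d=2$, and any two distinct members of $\mathbb S$ share at most two nodes.*

*The bound in (ii) is sharp. On nine qubits there is a pattern of two sets sharing three nodes, and an $\mathbb S$-local diffusive coupling whose weights are not $\mathbb S$-cyclic.*

The proof is in Appendix D. Case (ii) includes all three-body qubit couplings. In the nine-qubit network, each group alone makes the reduced states depend on three-qubit correlations, and these dependences cancel in the sum.

## 5 Emergence of a Common Pure State

We now turn to the qubit couplings (4) other than the swap coupling.

**Assumption 1.** The coupling has the form (4), and its graph is connected. On every edge, $\Sigma_{jk}=c_{jk}\Sigma$ for a common matrix $\Sigma$ of trace one, where the $c_{jk}\ge0$ are not all zero.

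On a connected graph, this holds if all edges use the same non-singlet state. It also holds if exactly one edge differs from the swap.

### 5.1 Consensus as a Dirichlet Problem

Let $Q^{(2)}$ be the Laplacian of the chain on unordered pairs of distinct nodes in which the transposition $(j\,k)$ is applied at rate $a_{jk}$. Let $g$ be the smallest eigenvalue of

$$Q^{(2)}+\operatorname{diag}(a_{jk}\operatorname{tr}\Sigma_{jk}). \tag{7}$$

Under Assumption 1 the chain is irreducible and the diagonal term is nonzero, so $g>0$.

**Theorem 4.** *Let Assumption 1 hold. Then $e^{t\mathcal C}$ converges to a channel $\mathcal P$ whose outputs are supported on the symmetric subspace, and every state $\rho$ satisfies*

$$\|e^{t\mathcal C}\rho-\mathcal P\rho\|_1\le4\sqrt n\,e^{-gt/2}. \tag{8}$$

*The limit is given by $\mathcal P^*X=O[\mathcal Ef_X]$ for every operator $X$. In particular,*

$$\mathcal P(\varrho_r^{\otimes n})=\int\varrho_u^{\otimes n}\,\omega_r(du). \tag{9}$$

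The proof is in Appendix E. The bound (8) uses closed two-point equations, as in Caspar et al. (2016) and Dörstel et al. (2026). The new part is the formula for the limit, which is exact for every $n$ and does not involve the graph.

Swaps leave $\varrho_r^{\otimes n}$ unchanged. By (9), modifying a single edge turns it into $n$ copies of one random pure state with mean $\varrho_r$. This resembles the random purification channel of Tang et al. (2025), but here the pure state lives on the original qubit, with no purifying register.

**Example 3.** For $\Sigma=I/3$, formula (9) is the Poisson integral

$$\mathcal P(\varrho_r^{\otimes n})=\int_{|u|=1}\frac{1-|r|^2}{4\pi|u-r|^3}\,\varrho_u^{\otimes n}\,du .$$

For $\Sigma=\operatorname{diag}(\frac12,\frac12,0)$ and $r=0$, the measure is uniform on the equator. The limit is then the binomial mixture of Dicke states found by Caspar et al. (2016). □

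### 5.2 Blended Pure-state Dynamics

Let $\mathcal L=\sum_j\mathcal L_j$, where $\mathcal L_j$ is a Lindblad generator on qubit $j$. The blended reduced-state dynamics is generated by the one-qubit average $\bar{\mathcal L}=\frac1n\sum_j\mathcal L_j$. Here we average the generators, as in the proofs and Example 1 of Wen et al. (2026). In Bloch coordinates this dynamics reads $\dot r=F(r)$, with $F$ affine.

**Definition 2 (Blended Pure-state Dynamics).** The blended pure-state dynamics is the Markov process $u_t$ on the unit sphere whose generator acts on polynomials by

$$\mathcal Af(u)=F(u)\cdot\nabla(\mathcal Ef)(u).$$

**Theorem 5.** *Let Assumption 1 hold, and let $\mathcal L=\sum_j\mathcal L_j$ as above.*

*(i) Definition 2 determines a Feller process. If $u_0$ has law $\omega_r$, then $\mathbb E\,\varrho_{u_t}=e^{t\bar{\mathcal L}}\varrho_r$.*

*(ii) Given $\eta>0$ and $T_2\ge T_1>0$, there is $K_c^*$ such that, for $K_c\ge K_c^*$, the solution of (2) with $\rho(0)=\varrho_r^{\otimes n}$ and the process with $u_0\sim\omega_r$ satisfy*

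$$\big\|\rho(t)-\mathbb E\,\varrho_{u_t}^{\otimes n}\big\|_1\le\eta,\qquad t\in[T_1,T_2].$$

*For arbitrary $\rho(0)$, the same bound holds with the expectation replaced by the state $\rho_B(t)$ defined by $\operatorname{tr}(X\rho_B(t))=\operatorname{tr}\big(O[\mathcal Ee^{t\mathcal A}f_X]\,\rho(0)\big)$.*

Appendix F proves the theorem with

$$K_c^*=\max\left\{\frac{2}{gT_1}\ln\frac{8\sqrt n}{\eta},\ \frac{16\sqrt n\,\ell\,(2+\ell T_2)}{g\,\eta}\right\},$$

where $\ell$ is the norm of $\mathcal L$ on Hermitian operators with the trace norm. The error estimate is a standard strong-coupling argument (Burgarth et al. 2019, Wen et al. 2026). The contribution of the theorem is to solve the limiting dynamics.

Under swaps, the blended state from $\varrho_r^{\otimes n}$ is the product $(e^{t\bar{\mathcal L}}\varrho_r)^{\otimes n}$. Under Assumption 1, the independent noises at the nodes instead merge into one noise shared by the whole network. For fixed $\Sigma$ and $\bar{\mathcal L}$, this noise does not weaken as $n$ grows. For instance, if $\Sigma=I/3$ and $F(r)=-r$, then $-\mathcal A$ is the Dirichlet-to-Neumann operator of the Bloch ball.

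**Example 4.** Take the node dynamics from Example 1 of Wen et al. (2026):

$$\mathcal L=-\imath[\sigma_z^{(1)},\cdot\,]+\mathcal D(\sigma_-^{(2)})+3\mathcal D(\sigma_+^{(3)}),\qquad\sigma_-=\sigma_+^\dagger=|0\rangle\langle1|.$$

Then $F(x,y,z)=\frac23(-x-y,\ x-y,\ -1-2z)$. With $s=\Sigma_{zz}$ we have $\mathcal Ez^2=z^2+s(1-|r|^2)$, and hence

$$\mathcal Az=-\tfrac23(1+2z),\qquad \mathcal Az^2=-\tfrac43z-\tfrac83z^2+\tfrac{4s}3(1+z+z^2).$$

As $t\to\infty$, the blended state therefore satisfies

$$\langle\sigma_z^{(1)}\rangle\to-\frac12,\qquad\langle\sigma_z^{(1)}\sigma_z^{(2)}\rangle\to\frac{1+s}{4-2s}.$$

The second limit is $2/5$ for $\tau=I/4$, and $1/2$ for the Bell state $(|00\rangle+|11\rangle)/\sqrt2$. The swap coupling gives $1/4$, although it produces exactly the same reduced states. □

## 6 Conclusion

We have classified the pairwise diffusive couplings of quantum networks. The swap model is the only one in local dimension at least three. For qubits it belongs to a larger family, whose members share the classical level of blended dynamics and differ at the coherent level. Under Assumption 1, we have computed the consensus limit and, for single-qubit node dynamics, the blended coherent dynamics. We have also determined the attainable net flows for every interaction pattern.

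Three problems remain open. The first is to describe the attainable weights, beyond their net flows, for patterns outside Theorem 3. The second is to compute the limit when the edge covariances are not proportional. The third is to find the least local noise that would permit the directed laws excluded by Theorem 2.

## Appendix

### A Proof of Lemma 1 and Two Auxiliary Facts

Equation (3) is equivalent to

$$\mathcal C^*(A^{(j)})=\sum_ka_{jk}(A^{(k)}-A^{(j)})\qquad\text{for all }A\text{ and }j, \tag{10}$$

and it clearly implies (D1) and (D2).

Conversely, let $X$ be Hermitian with all $X_k=0$. Applying (D1) to $I/d^n$ and $I/d^n+\varepsilon X$ shows that $\mathcal C^*(A^{(j)})$ is orthogonal to $X$. Hence

$$\mathcal C^*(A^{(j)})=m_j(A)I+\sum_kM_{jk}(A)^{(k)},$$

where $M_{jk}$ is linear, preserves Hermiticity, takes traceless values and annihilates $I$.

Let $A=|\phi\rangle\langle\phi|$ and $\psi\perp\phi$, both vectors being normalized. In any product state with node $j$ in the state $\psi$, the nonnegative observable $A^{(j)}$ has mean zero. Its time derivative is therefore nonnegative. By (D2), this derivative is zero when all nodes are in the state $\psi$.

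Varying only node $k\ne j$, we see that every $\psi\perp\phi$ is a lowest eigenvector of $M_{jk}(A)$. Thus

$$M_{jk}(A-I/d)=a_{jk}(\phi)(A-I/d),\qquad a_{jk}(\phi)\ge0.$$

The continuous function $a_{jk}(\phi)$ takes values in the finite spectrum of $M_{jk}$, so it is constant. By linearity, the two sides of (10) now differ by an operator on node $j$ alone. By (D2), this operator has mean zero in every state, so it vanishes. This proves Lemma 1. □

**Lemma 2.** *Let $\mathcal C=\sum_S\mathcal C_S$ be an $\mathbb S$-local diffusive coupling, and let $L$ be a Lindblad operator of $\mathcal C_S$. Then $L\Pi_S=c\,\Pi_S$ for a scalar $c$. If $|S|<d$, then $L$ is a linear combination of permutations of $S$.*

*Proof.* Let $W\subseteq\mathbb C^d$ be a nonzero subspace, let $A$ project onto $W^\perp$, and let $\xi\in W^{\otimes n}$. By (10),

$$0=\langle\xi|\mathcal C^*(A^{(j)})|\xi\rangle=\sum_l\|A^{(j)}L_l\xi\|^2,$$

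where the sum runs over the Lindblad operators of all groups. Hence $L$ preserves $W^{\otimes S}$.

Taking $W$ to be a line shows that each $\psi^{\otimes S}$ is an eigenvector of $L$. The eigenvalue depends continuously on $\psi$, so it is constant. These vectors span the symmetric subspace, which proves the first claim.

Now let $m=|S|<d$. For linearly independent $v_1,\dots,v_m$, take $W$ to be their span. Then there are unique coefficients with

$$L(v_1\otimes\dots\otimes v_m)=\sum_{h:\{1,\dots,m\}\to\{1,\dots,m\}}c_h(v)\,v_{h(1)}\otimes\dots\otimes v_{h(m)}.$$

They are holomorphic in $v$ by Cramer's rule. The dependent tuples form an algebraic set of codimension $d-m+1\ge2$. Holomorphic functions extend across such sets by Riemann's second extension theorem, so each $c_h$ is entire.

Since $c_h(zv)=c_h(v)$ for $z\neq0$, letting $z\to0$ shows that $c_h$ is constant. Rescaling one vector at a time then shows that $c_h=0$ unless $h$ is a bijection. □

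Replacing $L$ by $L-cI$ can be compensated by a change of the Hamiltonian on $S$. From now on we assume $L\Pi_S=0$.

**Lemma 3.** *Let $\bar{\mathcal C}_S$ be the Haar average of $\mathcal C_S$ under conjugation by $V^{\otimes n}$, $V\in U(d)$. Then $\sum_S\bar{\mathcal C}_S$ is an $\mathbb S$-local diffusive coupling with the same weights. Moreover,*

$$\bar{\mathcal C}_S\rho=\mathcal J_S(\rho)-G_S\rho-\rho G_S^\dagger,$$

*where $\mathcal J_S(X\Pi_S)=0$ for all $X$, and $G_S$ is a combination of permutations of $S$ with $G_S\Pi_S=\Pi_SG_S=0$.*

*Proof.* Equation (10) is invariant under these conjugations. Let $\mathcal J_S$ be the average of $\sum_l L_l(\cdot)L_l^\dagger$, and let $G_S$ be the average of $\imath H_S+\frac12\sum_l L_l^\dagger L_l$. By Schur–Weyl duality, averaged operators are combinations of permutations. In particular, the averaged Hamiltonian acts as a real scalar on the symmetric subspace, and we subtract this scalar. The remaining claims follow from $L_l\Pi_S=0$ and $[V^{\otimes n},\Pi_S]=0$. □

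### B Proof of Theorem 1

For qubits, $\{P_{jk},\sigma_\alpha^{(j)}\}=\frac12(\sigma_\alpha^{(j)}-\sigma_\alpha^{(k)})$. Therefore, for any state $\tau$,

$$(\mathcal R_{jk}^\tau)^*\sigma_\alpha^{(j)}=\sigma_\alpha^{(k)}-\sigma_\alpha^{(j)}+4\operatorname{tr}(\tau\sigma_\alpha^{(j)})\,P_{jk}, \tag{11}$$

and likewise with $j$ and $k$ exchanged. So (4) is diffusive with the stated weights. Swap couplings satisfy (10) in every dimension.

Conversely, let $\mathcal C$ be pairwise and diffusive, with total Hamiltonian $H$. After the normalization following Lemma 2, every Lindblad operator on $\{j,k\}$ satisfies $L=LP_{jk}$.

If $d\ge3$, then $L$ is also a combination of $I$ and $U_{jk}$, so it is a multiple of $P_{jk}$. The dissipative part of $\mathcal C$ is thus a swap coupling.

If $d=2$, then $L_l=|\xi_l\rangle\langle s|$, where $|s\rangle$ is the singlet. Write $\sum_l|\xi_l\rangle\langle\xi_l|=4a_{jk}\tau_{jk}$ with $\tau_{jk}$ a state, choosing $\tau_{jk}=I/4$ if the sum is zero. The dissipative part is then $\sum_{j<k} a_{jk}\mathcal R_{jk}^{\tau_{jk}}$.

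Consider the coefficient of the Pauli string $\sigma_\alpha^{(j)}\sigma_\alpha^{(k)}$ in $\mathcal C^*\sigma_\alpha^{(j)}$. The commutator $[H,\sigma_\alpha^{(j)}]$ contributes nothing, since it is orthogonal to every operator commuting with $\sigma_\alpha^{(j)}$. By (11), the coefficient is $-a_{jk}\operatorname{tr}(\tau_{jk}\sigma_\alpha^{(j)})$, and by (10) it is zero. The same holds with $j$ and $k$ exchanged. Hence both marginals of $\tau_{jk}$ equal $I/2$.

In both cases the dissipative part is diffusive. Conditions (D1) and (D2) are linear in the generator, so both $-\imath[H,\cdot\,]$ and $+\imath[H,\cdot\,]$ are diffusive. Their weights are opposite and, by Lemma 1, nonnegative, so they vanish. Thus $H$ commutes with every $A^{(j)}$ and is a scalar. □

### C Proof of Theorem 2

The argument adapts the one behind the quadratic dispersion of magnons in an isotropic ferromagnet. By Lemma 3 we may replace each $\mathcal C_S$ by $\bar{\mathcal C}_S$.

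Let $|\Omega\rangle=|0\rangle^{\otimes n}$, and let $|e_k\rangle$ have $|1\rangle$ at node $k$ and $|0\rangle$ elsewhere. Lemma 3 gives

$$\mathcal C(|e_k\rangle\langle\Omega|)=-\sum_SG_S|e_k\rangle\langle\Omega|.$$

Take the trace against $(|0\rangle\langle1|)^{(j)}$ and use (10). This yields

$$Q_{jk}=\sum_SQ^S_{jk},\qquad Q^S_{jk}:=\operatorname{Re}\langle e_j|G_S|e_k\rangle.$$

The projector $\Pi_S$ fixes $|e_k\rangle$ for $k\notin S$, and it fixes $\sum_k|e_k\rangle$. Since $G_S\Pi_S=\Pi_SG_S=0$, the matrix $Q^S$ is supported in $S$ and has zero row and column sums. Hence $w^S=(Q^S)^\top-Q^S$ is a circulation supported in $S$, and $a-a^\top=\sum_Sw^S$. In particular, $a$ is balanced.

Conversely, the entrywise positive part of a circulation $w^S$ is balanced and has net flow $w^S$. Any balanced weights supported in $S$ are a nonnegative combination of directed cycles in $S$. A cycle $\pi$ is realized by $\mathcal D(U_\pi)$, because $\mathcal D(U_\pi)^*A^{(j)}=A^{(\pi(j))}-A^{(j)}$. This proves sufficiency, and also the last assertion. □

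### D Proof of Theorem 3

Cyclic weights are attainable by the last paragraph of Appendix C. For the converse, we again use the averaged generators.

**Case (i).** By Lemma 2, each Lindblad operator has the form $L=\sum_\pi c_{L,\pi}U_\pi$, which averaging leaves unchanged. Together with Lemma 3, this shows that $\mathcal C^*(A^{(j)})$ is a combination of terms $U_\pi A^{(k)}$, with coefficients independent of $A$. In each term, the set $R=\operatorname{supp}\pi\cup\{k\}$ has fewer than $d$ nodes. The terms whose permutation factor is the identity add up to

$$\sum_L\sum_\pi|c_{L,\pi}|^2\,(A^{(\pi(j))}-A^{(j)}). \tag{12}$$

We claim that the maps $A\mapsto U_\pi A^{(k)}$ with $|R|<d$ are linearly independent. In a nontrivial relation, choose a term whose set $R$ is maximal. Take a computational basis vector with distinct labels from $\{0,\dots,d-2\}$ on $R$. Let $A=|d-1\rangle\langle b|$, where $b$ is the label at $k$.

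The chosen term maps this vector to a basis vector that differs from it at every node of $R$. Every other term $(\pi',k')$ gives zero or a basis vector. If it gives the same one, then $R'\supseteq R$, so $R'=R$ by maximality. Distinctness of the labels then forces $k'=k$ and $\pi'=\pi$. The chosen term therefore cannot cancel, which proves the claim.

Comparing (12) with (10) now gives $a_{jk}=\sum_L\sum_{\pi:\pi(j)=k}|c_{L,\pi}|^2$ for $j\ne k$. These weights are $\mathbb S$-cyclic.

**Case (ii).** Average each $\bar{\mathcal C}_S$ further with its conjugate under the antiunitary spin flip $\sigma^{(j)}\mapsto-\sigma^{(j)}$. The result $\tilde{\mathcal C}_S$ is a Lindblad generator acting on $S$, and the sum over $S$ still satisfies (10). By Lemma 3, $\tilde{\mathcal C}_S$ annihilates $\varrho_u^{\otimes n}$ for $|u|=1$.

Now $\tilde{\mathcal C}_S^*\sigma_\alpha^{(j)}$ contains only Pauli strings of odd length, supported in $S$. A string of length at least three is supported in at most one member of $\mathbb S$. Its coefficient therefore vanishes, by (10). So each $\tilde{\mathcal C}_S$ satisfies (D1).

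It satisfies (D2) when the common reduced state is pure. By affinity it does so for every common reduced state. Thus each $\tilde{\mathcal C}_S$ is itself diffusive. Its weights are supported in $S$, nonnegative by Lemma 1, and balanced by Theorem 2. Their sum is $\mathbb S$-cyclic.

**Sharpness.** We first construct two families of operations on three qubits. In Steps 1 and 2, $\Pi$ is the three-qubit symmetric projector, $\Pi^\perp=I-\Pi$, and $\bar\sigma_\alpha=\frac13\sum_j\sigma_\alpha^{(j)}$.

*Step 1: correcting channels.* Let $N_{j\alpha}$ be nine Hermitian operators with $N_{j\alpha}\Pi=0$ and norm at most $1/27$. We claim that some channel $\Phi_N$ satisfies

$$\Phi_N^*(\sigma_\alpha^{(j)})=\bar\sigma_\alpha+N_{j\alpha}. \tag{13}$$

Put $\Phi_N(\rho)=\Pi\rho\Pi+\Psi(\Pi^\perp\rho\Pi^\perp)$, where

$$8\Psi(X)=\operatorname{tr}(X)\Big(I+\tfrac13(\Pi-\Pi^\perp)\Big)+\sum_{j,\alpha}\operatorname{tr}\big(X(\bar\sigma_\alpha+N_{j\alpha})\big)\,\sigma_\alpha^{(j)}.$$

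The operator $\Pi-\Pi^\perp=\frac13\sum_{j<k}\sigma^{(j)}\cdot\sigma^{(k)}$ is orthogonal to $I$ and to all one-qubit Pauli operators. Hence $\Phi_N$ preserves the trace and satisfies (13).

It remains to check complete positivity. Let $J_\alpha=\frac32\bar\sigma_\alpha$ be the total spin. The range of $\Pi^\perp$ has spin $\frac12$, so there $\bar\sigma_\alpha$ is equivalent to $\frac13\sigma_\alpha\otimes I$. Also $\sigma_\alpha^\top=-\sigma_y\sigma_\alpha\sigma_y$. For $N=0$, the Choi matrix of $8\Psi$ is therefore unitarily equivalent to two copies of

$$I\otimes\Big(I+\tfrac13(\Pi-\Pi^\perp)\Big)-\tfrac23\sum_\alpha\sigma_\alpha\otimes J_\alpha .$$

On output spin $J$, the largest eigenvalue of $\sum_\alpha\sigma_\alpha\otimes J_\alpha$ is $J$. The displayed matrix is thus at least $\frac43-1=\frac13$ for $J=\frac32$, and at least $\frac23-\frac13=\frac13$ for $J=\frac12$. The terms involving $N$ have total norm at most $9/27$. So $\Psi$ is completely positive.

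*Step 2: a small rotation.* Let $C$ be the cyclic shift with $C\sigma^{(j)}C^\dagger=\sigma^{(j+1)}$, indices taken modulo 3. Define the unitary $\Theta_\varepsilon=e^{\varepsilon(C^\dagger-C)}$. Let $\theta(\varepsilon)=e^{\varepsilon B}$, where $B$ is the $3\times3$ matrix with $B_{j,j\pm1}=\pm1$ and zero diagonal. Then $\theta(\varepsilon)$ is real, has unit row sums, and satisfies $\theta_{12}(\varepsilon)=\varepsilon+O(\varepsilon^2)$.

Define Hermitian operators $E_{j\alpha}(\varepsilon)$ by

$$\Theta_\varepsilon^\dagger\sigma_\alpha^{(j)}\Theta_\varepsilon=\sum_k\theta_{jk}(\varepsilon)\,\sigma_\alpha^{(k)}+E_{j\alpha}(\varepsilon). \tag{14}$$

Since $C\Pi=\Pi$ and $C\sigma^{(j)}\Pi=\sigma^{(j+1)}\Pi$, we have $E_{j\alpha}(\varepsilon)\Pi=0$. These operators are smooth in $\varepsilon$ and vanish at $0$. Hence $E(\varepsilon)=O(\varepsilon)$ and $E(\varepsilon)+E(-\varepsilon)=O(\varepsilon^2)$.

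*Step 3: the network.* Take three disjoint triples $T=\{1,2,3\}$ and $T^\pm=\{1^\pm,2^\pm,3^\pm\}$, and let $\mathbb S=\{T\cup T^+,\,T\cup T^-\}$. Let $\mathcal C$ be the sum of the generators $\text{rate}\cdot(\Phi-\mathrm{id})$ for the following five channels. We suppress the index $\alpha$.

- (a±) At rate 1, apply $\Theta_{\pm\varepsilon}$ on $T$, and then swap $1$ with $1^\pm$.
- (b±) At rate 1, swap each $j\in T$ with $j^\pm$, and then apply $\Phi_N$ on $T^\pm$, with $N_1=-E_1(\pm\varepsilon)$ and $N_2=N_3=0$.
- (c) At rate $M\varepsilon^2$, apply $\Phi_N$ on $T$, with $N_1=0$ and $N_j=-(E_j(\varepsilon)+E_j(-\varepsilon))/(M\varepsilon^2)$ for $j=2,3$.

For a large fixed $M$ and small $\varepsilon>0$, all these channels exist by Step 1.

We compute $\mathcal C^*$ on one-qubit Pauli operators using (13) and (14). At node $1^\pm$, channel (a±) produces the term $E_1(\pm\varepsilon)$ on $T$, and (b±) cancels it. At nodes $j=2,3$, channels (a+) and (a−) produce $E_j(\varepsilon)+E_j(-\varepsilon)$, and (c) cancels it. What remains has the form (10), so $\mathcal C$ is diffusive. Its weights satisfy

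$$a_{jk}=O(\varepsilon^2)\ \ (j,k\in T),\qquad\sum_{k\in T^+}a_{2k}=1,\qquad\sum_{k\in T^+}a_{k2}=1+\theta_{12}(\varepsilon).$$

Suppose $a=a^++a^-$, with $a^\pm$ nonnegative, balanced and supported in $T\cup T^\pm$. Then $a^+=a$ on entries involving $T^+$, and $0\le a^+\le a$ on $T\times T$. Balance of $a^+$ at node 2 gives $\theta_{12}(\varepsilon)=O(\varepsilon^2)$. This is false for small $\varepsilon$. □

### E Proof of Theorem 4

**Harmonic extension.** We first verify (1), which is immediate for $m\le1$. By optional stopping, a polynomial $h$ with $\Delta_\Sigma h=0$ satisfies $h(r)=\int h\,d\omega_r$ in the ball. So the map $q\mapsto\Delta_\Sigma((1-|r|^2)q)$ is injective on polynomials of degree at most $m-2$. It is therefore also surjective. Choose $q$ such that $h=f-(1-|r|^2)q$ satisfies $\Delta_\Sigma h=0$. Then $h=\mathcal Ef$.

**Convergence.** By (5),

$$\mathcal C^*X=\sum_{j<k}a_{jk}\Big(U_{jk}XU_{jk}-X+4P_{jk}\otimes\operatorname{Tr}_{jk}\big((\tau_{jk}-P_{jk})X\big)\Big). \tag{15}$$

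Take $X=P_{lm}$. Both marginals of $\tau_{jk}-P_{jk}$ vanish, so the last term is zero unless $\{j,k\}=\{l,m\}$. In that case it equals $-(\operatorname{tr}\Sigma_{lm})P_{lm}$.

Thus, along $\rho(t)=e^{t\mathcal C}\rho$, the vector of probabilities $p_{lm}=\operatorname{tr}(P_{lm}\rho(t))$ evolves under minus the symmetric matrix (7). By the Cauchy–Schwarz inequality, $\sum_{l<m} p_{lm}(t)\le\binom n2e^{-gt}$.

On total spin $J$, the operator $\sum_{l<m}P_{lm}$ equals $\frac12[\frac n2(\frac n2+1)-J(J+1)]$. This is at least $n/2$ when $J<n/2$. Hence $\operatorname{tr}((I-\Pi)\rho(t))\le ne^{-gt}$.

Write $\rho-\Pi\rho\Pi=(I-\Pi)\rho+\Pi\rho(I-\Pi)$ and apply Cauchy–Schwarz to each term. This gives

$$\|\rho(t)-\Pi\rho(t)\Pi\|_1\le2\sqrt n\,e^{-gt/2}.$$

The operator $\Pi\rho(t)\Pi$ is stationary, and channels contract the trace norm. Therefore $\|\rho(t')-\rho(t)\|_1\le4\sqrt n\,e^{-gt/2}$ for all $t'\ge t$. This proves convergence, the support property and (8).

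**The limit.** Let $h$ have degree at most $n$ and satisfy $\Delta_\Sigma h=0$. For $X=O[h]$, the swap terms in (15) vanish. The operator $4\operatorname{Tr}_{jk}((\tau_{jk}-P_{jk})X)$ is permutation-invariant on the other $n-2$ qubits. By (6), its symbol on an edge $\{j,k\}$ is

$$\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\operatorname{tr}\big(X\,\sigma_\alpha\otimes\sigma_\beta\otimes\varrho_r^{\otimes(n-2)}\big)=\frac{4c_{jk}}{n(n-1)}\,\Delta_\Sigma h(r)=0.$$

So this operator vanishes, and $\mathcal C^*O[h]=0$.

Now let $X$ be arbitrary, and put $h=\mathcal Ef_X$. The operator $X-O[h]$ has mean zero in every pure state $\psi^{\otimes n}$. By polarization, $\Pi(X-O[h])\Pi=0$. Consequently,

$$\operatorname{tr}(X\,\mathcal P\rho)=\operatorname{tr}(O[h]\,\mathcal P\rho)=\operatorname{tr}(O[h]\,\rho).$$

This is the formula for $\mathcal P^*$. For $\rho=\varrho_r^{\otimes n}$, the right side equals $\int f_X\,d\omega_r$, which gives (9). □

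### F Proof of Theorem 5

**The process.** Let $\varphi_t$ be the flow of $F$. It is affine and preserves the Bloch ball. On the sphere, define the Markov operators $T_tf(u)=\mathcal Ef(\varphi_t(u))$.

By (1), they preserve the finite-dimensional space of restrictions of polynomials of degree at most $m$. On that space, $T_t=I+t\mathcal A+O(t^2)$, so $(T_{t/N})^N\to e^{t\mathcal A}$. Hence $e^{t\mathcal A}$ preserves positivity and constants. Since polynomials are dense in the continuous functions, it extends uniquely to a Feller semigroup.

Affine functions are fixed by $\mathcal E$. Thus $\mathbb Eu_0=r$ and $\frac d{dt}\mathbb Eu_t=F(\mathbb Eu_t)$, which proves (i).

**The blended state.** Let $F_j$ be the Bloch vector field of $\mathcal L_j$. By permutation invariance, the symbol of $\mathcal L^*O[h]$ is $\frac1n\sum_jF_j\cdot\nabla h=F\cdot\nabla h$. Theorem 4 then gives

$$\mathcal P^*\mathcal L^*O[\mathcal Ef]=O[\mathcal E\mathcal Af],\qquad\text{and so}\qquad e^{t\mathcal P^*\mathcal L^*}\mathcal P^*X=O[\mathcal Ee^{t\mathcal A}f_X].$$

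Hence $\rho_B(t)=e^{t\mathcal P\mathcal L}\mathcal P\rho(0)$. The map $e^{t\mathcal P\mathcal L}\mathcal P=\lim_N(\mathcal Pe^{t\mathcal L/N})^N\mathcal P$ is a channel, so $\rho_B(t)$ is a state.

For $\rho(0)=\varrho_r^{\otimes n}$, we get $\operatorname{tr}(X\rho_B(t))=\mathbb Ef_X(u_t)$ for every $X$. That is, $\rho_B(t)=\mathbb E\varrho_{u_t}^{\otimes n}$.

**The error.** By splitting into positive and negative parts, (8) extends to Hermitian operators of unit trace norm. Put $\nu(t)=\rho(t)-\mathcal P\rho(t)$. Duhamel's formula for (2) gives

$$\nu(t)=(e^{K_ct\mathcal C}-\mathcal P)\rho(0)+\int_0^t(e^{K_c(t-t')\mathcal C}-\mathcal P)\mathcal L\rho(t')\,dt'.$$

Therefore

$$\|\nu(t)\|_1\le4\sqrt n\,e^{-K_cgt/2}+\frac{8\sqrt n\,\ell}{gK_c}.$$

Since $\mathcal P\mathcal C=0$, the difference $\delta=\mathcal P\rho-\rho_B$ satisfies $\dot\delta=\mathcal P\mathcal L\delta+\mathcal P\mathcal L\nu$ with $\delta(0)=0$. As $e^{t\mathcal P\mathcal L}\mathcal P$ is a channel, $\|\delta(t)\|_1\le\ell\int_0^t\|\nu(t')\|_1\,dt'$. Adding the two estimates,

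$$\|\rho(t)-\rho_B(t)\|_1\le4\sqrt n\,e^{-K_cgt/2}+\frac{8\sqrt n\,\ell\,(2+\ell t)}{gK_c}.$$

For $K_c\ge K_c^*$ and $t\in[T_1,T_2]$, each term is at most $\eta/2$. □
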